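\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}{\frac{1}{T+1}\sum_{t=0}^{T}}

\begin{document}
\title{A One-Step Convergence Proof for Sparse Training with Regularized Error Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error correction (EC) lets a federated learning client transmit sparse updates and store the unsent part in an accumulator. The FLARE algorithm of Greidi and Cohen adds a regularizer built from this accumulator, and their main theorem bounds the regularized loss in the convex case. We derive that bound from one application of the Cauchy--Schwarz inequality and one telescoping sum, without first bounding the accumulator. The constant also improves: the gain $\sqrt{1+p(\tau)}$ over EC becomes $1+p(\tau)$.

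The printed statement needs a correction, since it writes one function for a regularized loss that changes in every round. We prove the theorem with this dependence restored, and show by a Top-$K$ example that it is false if the regularizer is frozen. We also prove the companion non-convex bound with its original constants.
\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a common model by exchanging updates with a parameter server (PS) \cite{mcmahan}. Communication is expensive, so a client often sends only the $K$ largest entries of its update. Under EC, it keeps the other entries in an accumulator and adds them to the next update \cite{seide}.

The standard analysis of EC was given in \cite{stich} for strongly convex losses, and in \cite{karimireddy} for convex and non-convex losses. It has two stages. The first bounds the accumulator uniformly in time, by tuning Young's inequality, unrolling a recursion and summing a geometric series. The second studies the model minus the accumulator, and uses the first stage to estimate a cross term. Sokolov and Richt\'arik \cite[Theorem 1]{sokolov}, extending a single-node analysis cited there, instead use a potential function for EF21-P, which is EC in other variables. Their derivation introduces two free parameters and optimizes both. Potentials of the same kind give tight rates for smooth, strongly convex losses \cite{thomsen}. Accumulators that decay over time are studied in \cite{wu,moayedikia}.

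Greidi and Cohen \cite{flare} proposed FLARE, in which the accumulator also regularizes the local loss. They analyze it by carrying the regularization coefficient through both stages of \cite{karimireddy}. We know of no other proof of their bounds. Our aim is to replace the two stages by a single inequality.

\subsection{Main Results}

First, we give a short proof of the main convex bound \cite[Theorem 1]{flare}, with a smaller constant (Theorem~\ref{thm:convex}). The potential we use is that of \cite{sokolov}, which is the closest earlier work, and without regularization our one-step constant equals theirs. What we add is the treatment of the regularizer and a direct derivation. The cross term is never estimated, and there is no accumulator lemma, recursion or parameter optimization. We also avoid the second-moment bound on the \emph{regularized} gradient, which the proof in \cite{flare} uses although its assumptions bound only the unregularized one.

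Second, we prove the non-convex bound \cite[Theorem 2]{flare} (Theorem~\ref{thm:nonconvex}). The original argument twice replaces $\|a+b\|^2$ by $\|a\|^2+\|b\|^2$. We show that its constants are nevertheless correct.

Third, we show that the convex statement has to be corrected. Read literally, with one fixed regularized loss, it is false (Proposition~\ref{prop:counter}), and we do not claim that reading. Theorem~\ref{thm:convex} concerns the losses that the algorithm actually uses. It also yields the printed inequality whenever the premise of the last step of the proof in \cite{flare} holds.

\section{System Model and Problem Statement}

We work in the setting of the analysis in \cite{flare}: one client, one local step per round, and an unmasked quadratic regularizer. The loss is $F:\R^d\to\R$, the step size is $\gamma>0$, and the regularization coefficient is $\tau\ge0$. At round $t$, the PS holds the model $w_t$ and the client holds the accumulator $A_t$. The regularized loss is
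\begin{equation}\label{eq:loss}
\tilde F(w;w',A)=F(w)+\frac{\tau}{2}\|w-(w'+A)\|^2,
\qquad
\tilde F_t(w)=\tilde F(w;w_t,A_t).
\end{equation}
The problem is to bound this loss, or its gradient, along the iterates in terms of the sparsification ratio $\delta\in(0,1)$.

\noindent\textbf{Notations:} Norms are Euclidean, and $\E_t$ denotes expectation given the history at the start of round $t$. We set
\[
q=\sqrt{1-\delta},\qquad \beta=1-\gamma\tau,\qquad
w_T^{avg}=\avg w_t,\qquad A_T^{avg}=\avg A_t .
\]
The statement in \cite{flare} divides the sum by $T$; we divide by $T+1$, as its proof does.

\section{The FLARE Algorithm}

Start from a fixed $w_0$ and $A_0=0$. At round $t$, the client draws a stochastic gradient $g_t$ of $F$ at $w_t$. Then $\tilde g_t=g_t-\tau A_t$ is a stochastic gradient of $\tilde F_t$ at $w_t$. With compressor $C$, the update is
\begin{equation}\label{eq:alg}
v_t=A_t+\gamma\tilde g_t=\beta A_t+\gamma g_t,\qquad
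w_{t+1}=w_t-C(v_t),\qquad
A_{t+1}=v_t-C(v_t).
\end{equation}
In particular, $w_{t+1}-A_{t+1}=w_t-v_t$. Taking $\tau=0$ gives EC.

Recursion \eqref{eq:alg} is the one analyzed in the Appendix of \cite{flare}. The pseudocode there accumulates model deltas, which have the opposite sign. All statements below refer to \eqref{eq:alg}.

\section{Convergence Analysis}

\begin{assumption}\label{as:comp}
For all $v\in\R^d$, $\|v-C(v)\|^2\le(1-\delta)\|v\|^2$.
\end{assumption}
\begin{assumption}\label{as:smooth}
The gradient $\nabla F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:moment}
At every query point, $\E_t g_t=\nabla F(w_t)$ and $\E_t\|g_t\|^2\le\sigma^2$. For convex $F$, $\nabla F$ may be any subgradient.
\end{assumption}

Top-$K$ satisfies Assumption~\ref{as:comp} with $\delta=K/d$. Assumption~\ref{as:smooth} is needed only in the non-convex case. It is the form of smoothness used in the proof in \cite{flare}, although only the quadratic upper bound is displayed there.

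We first recall the bound in question. Define
\[
p(\tau)=\frac{2\gamma}{\delta}(2-\delta)\tau+\frac{2\gamma^2}{\delta}\Big(\frac{\delta}{2}-1\Big)\tau^2
=\frac{2-\delta}{\delta}(1-\beta^2).
\]
This is nonnegative exactly for $0\le\tau\le2/\gamma$, the range discussed in \cite{flare}. Since $q\le1-\delta/2$,
\begin{equation}\label{eq:p}
\frac{\delta}{2}\big(1+p(\tau)\big)=1-\Big(1-\frac{\delta}{2}\Big)\beta^2\le1-q\beta^2 .
\end{equation}
For convex $F$, \cite[Theorem 1]{flare} asserts that
\begin{equation}\label{eq:printed}
\E[\tilde F(w_T^{avg})]-\tilde F(w^*)\le
\frac{\|w_0-w^*\|^2}{2\gamma(T+1)}
+\gamma\sigma^2\bigg(\frac12+\frac{2\sqrt{1-\delta}}{\delta\sqrt{1+p(\tau)}}\bigg),
\end{equation}
where $w^*$ minimizes $\tilde F$. The last two arguments of $\tilde F$ in \eqref{eq:loss} are left unspecified. The proof there bounds the average of $\E\langle\tilde g_t,w_t-w^*\rangle$, and then applies convexity as if all the $\tilde g_t$ were stochastic gradients of one function. The next theorem makes these arguments explicit.

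\begin{theorem}\label{thm:convex}
Let $F$ be convex, let Assumptions \ref{as:comp} and \ref{as:moment} hold, and let $0\le\tau\le2/\gamma$. For every $u\in\R^d$,
\begin{equation}\label{eq:main}
\avg\E\big[\tilde F_t(w_t)-\tilde F_t(u)\big]
\le\avg\E\langle\tilde g_t,w_t-u\rangle\le\mathcal R(u),
\end{equation}
where
\[
\mathcal R(u)=\frac{\|w_0-u\|^2}{2\gamma(T+1)}
+\gamma\sigma^2\bigg(\frac12+\frac{2\sqrt{1-\delta}}{\delta\,(1+p(\tau))}\bigg).
\]
For the averaged model, this gives the following.

(a) If $w^*$ minimizes $u\mapsto\avg\E\tilde F_t(u)$, with minimum value $\tilde F^*$, then
\[
\E\big[\tilde F(w_T^{avg};w_T^{avg},A_T^{avg})\big]-\tilde F^*\le\mathcal R(w^*).
\]

(b) If one fixed convex function $H$ satisfies $\E_t\tilde g_t\in\partial H(w_t)$ for all $t\le T$, then $\E[H(w_T^{avg})]-H(u)\le\mathcal R(u)$ for every $u$.
\end{theorem}

Appendix~\ref{app:convex} contains the proof.

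Since $p(\tau)\ge0$, $\mathcal R(w^*)$ is at most the right side of \eqref{eq:printed}. Thus (a) gives \eqref{eq:printed} with the arguments of $\tilde F$ restored, and (b) gives \eqref{eq:printed} as printed, under the premise on which its original proof relies.

To see the improvement, take $u\ne w_0$ and $\gamma=\|w_0-u\|/(\sigma\sqrt{T+1})$, and fix $\gamma\tau\in(0,2)$. By \eqref{eq:p}, $\delta(1+p(\tau))\ge2(1-\beta^2)$, so
\[
\mathcal R(u)\le\frac{\sigma\|w_0-u\|}{\sqrt{T+1}}\Big(1+\frac{1}{1-\beta^2}\Big).
\]
This does not depend on $\delta$, whereas the right side of \eqref{eq:printed} grows like $1/\sqrt\delta$.

The expression in \eqref{eq:printed} is also defined for $\tau$ slightly above $2/\gamma$, where $-1<p(\tau)<0$. This range is covered too if we grant the bound $\E\|\tilde g_t\|^2\le\sigma^2$ used in \cite{flare}. Indeed, since $v_t=A_t+\gamma\tilde g_t$, our proof then applies with $(1,\tilde g_t)$ in place of $(\beta,g_t)$. It gives $\mathcal R$ with $p(\tau)$ replaced by $0$, which is again at most the right side of \eqref{eq:printed}.

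\begin{theorem}\label{thm:nonconvex}
Let Assumptions \ref{as:comp}--\ref{as:moment} hold, let $F^*=\inf F>-\infty$, and let $\tau\ge0$ satisfy $1+p(\tau)>0$. Put $r(\tau)=(\gamma+L\gamma^2)\tau^2/2$. Then
\[
\avg\E\|\nabla\tilde F_t(w_t)\|^2\le
\frac{2(F(w_0)-F^*)}{\gamma(T+1)}+L\gamma\sigma^2
+\frac{2}{\gamma}\Big(\frac{L^2\gamma}{2}+r(\tau)\Big)
\frac{4\gamma^2(1-\delta)\sigma^2}{\delta^2(1+p(\tau))}.
\]
The same bound therefore holds for the minimum over $0\le t\le T$.
\end{theorem}

Appendix~\ref{app:nonconvex} contains the proof. This is \cite[Theorem 2]{flare} with the conventions of its proof: the rounds are $0,\dots,T$, each gradient is that of the current regularized loss, and the value written there as $F(w^*)$ serves as a lower bound on $F$.

\section{A Counterexample for a Frozen Regularizer}

One might try to read $\tilde F$ in \eqref{eq:printed} as the loss of a particular round, or as a weighted average of these losses. Up to an additive constant, each such function has the form
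\[
F_c(w)=F(w)+\frac\tau2\|w-c\|^2,
\qquad c\in\operatorname{conv}\{w_t+A_t:0\le t\le T\}.
\]
One might also read $\tilde F$ as $F$ itself. A single example excludes all these readings.

\begin{proposition}\label{prop:counter}
Let $C$ be Top-$2$ on $\R^5$, let $\gamma=1$ and $\tau=1/50$, and use exact gradients. There are a convex Lipschitz loss $F$, a point $w_0$ and a horizon $T$ such that \eqref{eq:printed} fails for $\tilde F=F$ and for every $\tilde F=F_c$ above.
\end{proposition}

Appendix~\ref{app:counter} contains the proof. It borrows an idea from the signSGD example in \cite[Counterexample 2]{karimireddy}: a large oscillating gradient component can hide a small one from the compressor. The example also shows that Theorem~\ref{thm:convex} should not be taken as a guarantee for the unregularized loss when $\tau>0$.

\section{Conclusion}

FLARE satisfies the usual one-step inequality of stochastic gradient descent, with a potential in place of the squared distance and a constant factor in front of the squared gradient. Summing this inequality proves the convex bound and improves its dependence on sparsity. The bound concerns the regularized losses of the individual rounds, and it can fail for a frozen regularizer.

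\appendices

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

The Cauchy--Schwarz inequality with weights $q\beta^2$ and $1-q\beta^2$, which sum to one, gives
\begin{equation}\label{eq:cs}
\|v_t\|^2\le\big(|\beta|\,\|A_t\|+\gamma\|g_t\|\big)^2
\le\frac{\|A_t\|^2}{q}+\frac{\gamma^2\|g_t\|^2}{1-q\beta^2}.
\end{equation}
Set
\[
\Phi_t=\|w_t-A_t-u\|^2+\frac{\|A_t\|^2}{q},
\qquad \kappa=\frac{1+q}{1-q\beta^2}.
\]
Since $w_{t+1}-A_{t+1}=w_t-v_t$ and $\|A_{t+1}\|\le q\|v_t\|$,
\begin{align*}
\Phi_{t+1}
&\le\|w_t-u\|^2-2\langle A_t+\gamma\tilde g_t,\,w_t-u\rangle+(1+q)\|v_t\|^2\\
&=\Phi_t-2\gamma\langle\tilde g_t,w_t-u\rangle+(1+q)\Big(\|v_t\|^2-\frac{\|A_t\|^2}{q}\Big)\\
&\le\Phi_t-2\gamma\langle\tilde g_t,w_t-u\rangle+\kappa\gamma^2\|g_t\|^2,
\end{align*}
where the last step is \eqref{eq:cs}. Take expectations and sum over $t$. As $\Phi_0=\|w_0-u\|^2$ and $\Phi_{T+1}\ge0$,
\[
\avg\E\langle\tilde g_t,w_t-u\rangle\le\frac{\|w_0-u\|^2}{2\gamma(T+1)}+\frac{\kappa}{2}\gamma\sigma^2 .
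\]
The right side is at most $\mathcal R(u)$, because $\beta^2\le1$ and \eqref{eq:p} give
\[
\kappa=1+\frac{q(1+\beta^2)}{1-q\beta^2}\le1+\frac{4q}{\delta(1+p(\tau))}.
\]
The first inequality in \eqref{eq:main} holds because $\E_t\tilde g_t$ is a subgradient of the convex function $\tilde F_t$ at $w_t$. Part (a) follows by Jensen's inequality, since \eqref{eq:loss} is jointly convex in $(w,w',A)$. Part (b) follows from the same two steps applied to $H$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}

For sequences of random vectors, write $\langle x,y\rangle_T=\avg\E\langle x_t,y_t\rangle$, with norm $\|\cdot\|_T$. Set $G_t=\nabla F(w_t)$, $h_t=G_t-\tau A_t=\E_t\tilde g_t$, and
\[
\alpha=\|A\|_T,\qquad
D=\frac{2(F(w_0)-F^*)}{\gamma(T+1)},\qquad
B^2=\frac{4\gamma^2q^2\sigma^2}{\delta^2(1+p(\tau))}.
\]
We must show that
\begin{equation}\label{eq:goal}
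\|h\|_T^2\le D+L\gamma\sigma^2+(L^2+\tau^2+L\gamma\tau^2)B^2 .
\end{equation}
From $A_0=0$, Assumption~\ref{as:comp}, and the expansion of $\|\beta A_t+\gamma g_t\|^2$,
\begin{equation}\label{eq:v}
\alpha^2/q^2\le\|v\|_T^2\le\gamma^2\sigma^2+2\gamma\beta\langle G,A\rangle_T+\beta^2\alpha^2 .
\end{equation}
By \eqref{eq:p}, we have $q\beta^2<1$ and $\beta^2<2$, so \eqref{eq:cs} applies. With the left half of \eqref{eq:v}, it gives
\[
(1-q)\alpha^2\le\frac{q^2\gamma^2\sigma^2}{1-q\beta^2}.
\]
Hence $\alpha\le B$, by \eqref{eq:p} and $1-q\ge\delta/2$. In particular $\|h\|_T^2\le2\sigma^2+2\tau^2B^2$, which proves \eqref{eq:goal} if $L\gamma\ge2$. Assume from now on that $L\gamma<2$.

For any $x,y,z$, smoothness gives
\[
F(y)-F(x)\le\langle\nabla F(z),y-x\rangle+\frac L2\big(\|y-z\|^2+\|x-z\|^2\big).
\]
Take $x=w_t-A_t$, $y=w_{t+1}-A_{t+1}=x-\gamma\tilde g_t$, and $z=z_t=w_t-\lambda A_t$ for a constant $\lambda$. Taking expectations and summing yields
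\begin{equation}\label{eq:descent}
2\langle\nabla F(z),h\rangle_T\le D+\frac L\gamma\Big(\|v-\lambda A\|_T^2+(1-\lambda)^2\alpha^2\Big).
\end{equation}

\emph{Case $\beta\le0$.} Take $\lambda=0$. The left side of \eqref{eq:descent} equals $\|h\|_T^2+\|G\|_T^2-\tau^2\alpha^2$. On the right, use \eqref{eq:v} together with
\[
2L\beta\langle G,A\rangle_T\le\|G\|_T^2+L^2\beta^2\alpha^2,
\qquad 1+\beta^2=\gamma^2\tau^2-2|\beta| .
\]
This gives
\[
\|h\|_T^2\le D+L\gamma\sigma^2+\Big(L^2\beta^2-\frac{2L|\beta|}{\gamma}+\tau^2+L\gamma\tau^2\Big)\alpha^2 .
\]
Since $L\gamma<2$ and $\beta^2<2$, the first two terms in parentheses sum to at most $L^2(\beta^2-|\beta|)\le L^2$. This proves \eqref{eq:goal}.

\emph{Case $0<\beta\le1$.} Take $\lambda=\beta$ and put $e=\nabla F(z)-G$, so that $\|e\|_T\le L\alpha$. Then \eqref{eq:descent} gives
\[
2\|h\|_T^2+2\langle e+\tau A,h\rangle_T\le D+L\gamma\sigma^2+L\gamma\tau^2B^2 .
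\]
If $\langle A,h\rangle_T\ge0$, the left side is at least $\|h\|_T^2-\|e\|_T^2\ge\|h\|_T^2-L^2B^2$, and \eqref{eq:goal} follows. Otherwise, we bound it below by
\[
\|h\|_T^2-\|e+\tau A\|_T^2\ge\|h\|_T^2-2(L^2+\tau^2)\alpha^2,
\]
and it suffices to show that $2\alpha^2\le B^2$. Here $\langle G,A\rangle_T<\tau\alpha^2$, so \eqref{eq:v} gives
\[
\alpha^2/q^2\le\gamma^2\sigma^2+\beta(2-\beta)\alpha^2\le\gamma^2\sigma^2+\alpha^2 .
\]
Thus $\alpha^2\le q^2\gamma^2\sigma^2/\delta\le B^2/2$, because $\delta(1+p(\tau))\le2$ by \eqref{eq:p}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Here $\delta=2/5$ and $\beta=49/50$. Let $S=200$, $M=10^7$ and $T=4n$, with $n$ large. For $w=(x_1,x_2,y_1,y_2,z)$, define $F(w)=\phi(x_1)+\phi(x_2)+\psi(y,z)$, where
\begin{align*}
\phi(x)&=\max\{Sx,\ -(S-1/n)x,\ 1/n\},\\
\psi(y,z)&=\max\{2y_1+y_2-M-1,\ \ y_1,\ \ 1/2,\ \ y_1+3y_2-2+Sz\}.
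\end{align*}
This loss is convex, is minimized at $0$, and satisfies Assumption~\ref{as:moment} with $\sigma=2S$. When $z=0$, the unique largest piece of $\psi$ is
\begin{itemize}
\item the first, at $y=(M,0)+s(2,1)$ with $s\ge1$;
\item the second, at $y=(s,0)$ with $1\le s\le M$;
\item the third, at $y=0$.
\end{itemize}
Start from $x_1=x_2=1$, $y=(3M,M)+\theta(2,1)$ and $z=0$, where $\theta=\beta+\beta^2+\dots+\beta^{2n}$.

\emph{Rounds $t<2n$.} By induction, both $x$-entries of $w_t$ equal $1-k/n$ for $t=2k$, and $1-k/n-S$ for $t=2k+1$, while $y$ does not move. Indeed, the $x$-entries of $v_t$ have magnitude at least $199$. Its $y$-part is $(1+\beta+\dots+\beta^t)(2,1)$, whose entries are below $100$. So exactly the $x$-entries are sent.

\emph{Rounds $t\ge2n$.} Now $x_1=x_2=0$, where $\phi$ is flat. Only the $y$-entries of $v_t$ can be nonzero, so all of $v_t$ is sent. Round $2n$ subtracts $(1+\theta)(2,1)$ from $y$ and empties the accumulator. Steps of $-(2,1)$ then lead to $(M,0)$, and steps of $-(1,0)$ lead to $0$. Hence $w_t=0$ for $t\ge2n+2M$.

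All $w_t$ and $A_t$ are therefore bounded independently of $n$ and have zero $z$-entry. As $n\to\infty$, the $y$-part of $w_T^{avg}$ tends to
\[
\tfrac12\big((3M,M)+49(2,1)\big),
\]
whether the sum is divided by $T$ or by $T+1$. At this point, the fourth piece of $\psi$ exceeds the others by at least $M/2-1>S^2/\tau$.

For large $n$, changing the $z$-entry of $w_T^{avg}$ from $0$ to $-S/\tau$ thus lowers $F$ by $S^2/\tau$. It raises $\frac\tau2\|w-c\|^2$ by $S^2/(2\tau)$, since $c$ has zero $z$-entry. So the left side of \eqref{eq:printed} is at least $S^2/(2\tau)=25S^2$, for $F$ and for every $F_c$.

The minimizer $w^*$ of $F_c$ satisfies $\|w^*-c\|\le\sigma/\tau$, and for $F$ we take $w^*=0$. Hence $\|w_0-w^*\|$ is bounded uniformly in $n$ and $c$. The right side of \eqref{eq:printed} is then at most
\[
O(1/n)+4S^2\big(\tfrac12+\sqrt{15}\big),
\]
which is below $18S^2$ for large $n$. \hfill$\square$

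\end{document}
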